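# How Fast Can Cheetah Run? Superlinear Algebraic Lower Bounds for Exact Graph Kernel Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Cheetah* algorithms of Li, Tong, Xiao and Fan track the random walk kernel of two evolving graphs. On undirected graphs with $n$ nodes and rank at most $r$, their method is exact and takes $O(nr^2)$ time per edge update. We ask how far this cost can fall while the answer stays exact. We use real weights and an algebraic model that contains the real RAM and charges only for memory reads. For large $r\le n$, every tracker needs $\Omega(r\min\{\sqrt r,n^{1/3}\})$ amortized reads per edge update, even with unlimited preprocessing and a fixed path as the second graph. Without a rank restriction, this is $\Omega(n^{4/3})$. The bound also holds for tracking the eigenvalues or the characteristic polynomial, and it improves the $\Omega(n)$ bound of Frandsen and Sankowski. We further show that $O(r\min\{r,\sqrt n\})$ reads suffice. This is optimal (1) among all trackers when $r\le n^{1/3}$, and (2) at every large rank among *lazy* trackers, a class that contains *Cheetah*.

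## 1 Introduction

The random walk kernel compares two graphs by summing the weights of their common walks [19]. It needs no correspondence between the nodes, which makes it useful for comparing molecules, traffic networks and social networks. When such networks change, one would like to update the kernel instead of recomputing it.

Li, Tong, Xiao and Fan [15] introduced this problem as Graph Kernel Tracking. Their *Cheetah* algorithms maintain a rank-$r$ eigen-decomposition or SVD of each adjacency matrix. The updating step is exact [15, Lemmas 3.1 and 4.1], so the kernel is exact whenever all snapshots have rank at most $r$. An update of one undirected edge costs $O(nr^2)$ time.

An edge update supplies one number, and the tracker returns one number, so much faster methods are conceivable. To our knowledge, the unconditional lower bounds for related matrix problems under entry updates stop at $\Omega(n)$. This is the bound for the determinant and the inverse [8], and for the characteristic polynomial [9] (see [2] for a recent account). For the characteristic polynomial of generic matrices, the fastest algorithm we know takes $O(n^{1.58})$ operations [2].

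We pass this linear bound. After a short burst of updates, the untouched part of the memory knows the old graph but not the new weights. The touched part knows the new weights but lacks much of the data about a random node. We show that a kernel value can force the tracker to combine many numbers from these two parts.

Our contributions, all for exact answers and sufficiently large $r\le n$, are the following.

1. **Problem Definitions.** We formalize exact tracking with real weights in an algebraic probe model. Preprocessing, arithmetic, exact matrix decompositions and writes are all free.

2. **Lower Bounds.** On undirected graphs of rank at most $r$, every tracker needs $\Omega(r\min\{\sqrt r,n^{1/3}\})$ amortized probes (Theorem 3.1). This is $\Omega(n^{4/3})$ for $r=n$. The bound rises to $\Omega(r\min\{r,\sqrt n\})$ if the tracker is lazy (Theorem 3.2) or if $r\le n^{1/3}$ (Theorem 3.3). These bounds allow randomization, use no conjecture, and also apply to tracking the spectrum.

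3. **Algorithm and Analysis.** A lazy tracker attains $O(r\min\{r,\sqrt n\})$ amortized probes (Theorem 4.1). In the same model the determinant needs only $O(n\log n)$ probes, so the characteristic polynomial is polynomially harder to maintain than the determinant.

The lower bounds make no claim about approximate tracking or about weights of bounded precision.

Section 2 sets up the problem and the model. Section 3 proves the lower bounds, and Section 4 gives the upper bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Definition

Table 1 collects the notation. A prime denotes the transpose, $\mathbf e_i$ is a unit vector, and $\mathbf 1$ is the all-ones vector.

Table 1: Symbols

| Symbols | Definition |
|---|---|
| $\mathbf A_1,\mathbf A_2$ | adjacency matrices of the graphs $\mathbf G_1,\mathbf G_2$ |
| $n$, $r$ | number of nodes, upper bound on both ranks |
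| $c$ | decay factor, $c>0$ |
| $\mathbf p_1,\mathbf p_2,\mathbf q_1,\mathbf q_2$ | starting and ending probabilities |
| $\overline{\mathbb K}$ | algebraic closure of a field $\mathbb K\subseteq\mathbb C$ |
| $\mathrm{td}(Z\mid\mathbb K)$ | transcendence degree of $\mathbb K(Z)$ over $\mathbb K$ |
| $\alpha,\beta$ | cold and warm numbers read by a query (Section 3.2) |

The kernel is

$$\mathrm{Ker}(\mathbf G_1,\mathbf G_2)=\sum_{m\ge0}c^m(\mathbf q_1'\mathbf A_1^m\mathbf p_1)(\mathbf q_2'\mathbf A_2^m\mathbf p_2).\tag{2.1}$$

We assume throughout that $c$ times the product of the two spectral radii is below 1.

**Problem 1. Exact Graph Kernel Tracking**

**Given:** *(1) two graphs on $n$ nodes with nonnegative real weights, (2) an online sequence of steps, each adding a real increment $\delta$ to one edge weight, such that both ranks stay at most $r$;*

**Track:** *the exact value of (2.1) after every step.*

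**Problem 2. Exact Spectrum Tracking**

**Given:** *the same input;*

**Track:** *the eigenvalues of $\mathbf A_1$, or the coefficients of its characteristic polynomial, after every step.*

**The model.** A *tracker* has a countable array of cells, each holding a real number. It also has a countable field $\mathbb B_0$ of free constants, which contains $c$ and the starting and ending probabilities. Preprocessing (step 0) fills the cells with numbers that are algebraic over $\mathbb B_0$ and the initial weights. In each later step, the tracker reads cells, writes cells and gives an output, subject to one rule:

> Every number written or output is algebraic over the field generated by $\mathbb B_0$, the increment $\delta$, and the numbers read in this step.

All choices, including addresses, may depend in any measurable way on the entire input so far. A read is called a *probe*, and only probes are charged. A randomized tracker adjoins to $\mathbb B_0$ countably many random numbers that are independent of the input. On every fixed input, each output must be correct with probability at least $2/3$. The *amortized cost* is the expected number of probes divided by the number of steps.

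The model contains algebraic computation trees, and the real RAM with arithmetic, comparisons, floor, roots and exact eigen-decomposition. It does not contain transcendental operations such as $\exp$.

**Lazy trackers.** Fix a constant $C\ge1$. A step is a *rebuild* if it makes at least $nr/C$ probes. It is *light* if it reads at most $Cr$ cells that were neither read nor written in the preceding step. A tracker is *lazy* if, in every run and for every $T$, at least 99% of the first $T$ steps are rebuilds or light. *Cheetah* is lazy, since every step reads an $n\times r$ factor.

**Facts about fields.** Besides the additivity of transcendence degree, we use the following standard facts. Let $\mathbb K\subseteq\mathbb C$ be algebraically closed. For (F1) and (F2), see [14, Chapter VIII].

- **(F1)** Two extensions of $\mathbb K$ that are algebraically independent over $\mathbb K$ are linearly disjoint. That is, elements of one that are linearly independent over $\mathbb K$ remain so over the other. Their compositum is the fraction field of their tensor product.
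- **(F2)** Let $\mathbf x$ be algebraically independent over $\mathbb L\supseteq\mathbb K$. An element of $\mathbb L(\mathbf x)$ that is algebraic over $\mathbb K(\mathbf x)$ lies in $\mathbb K(\mathbf x)$.
- **(F3)** Let $g\in\mathbb C(z)$ have numerator and denominator of degree at most $d$. Suppose that $g$ takes values in $\mathbb K$ at $2d+1$ points of $\mathbb K$, or that its expansion at infinity has coefficients in $\mathbb K$. Then $g\in\mathbb K(z)$, because a numerator and a denominator can be found from a linear system over $\mathbb K$. The residues of any function in $\mathbb K(z)$ lie in $\mathbb K$.

## 3 Lower Bounds for Undirected Graphs

We first describe a random update sequence and then bound the probes that any tracker spends on it. All starting and ending probabilities are uniform.

### 3.1 The Proposed Construction

Let $r\le n$ be sufficiently large. Put $M=\lfloor n/4\rfloor$, and let $N$ be an integer with $r/800\le N\le r/400$. Then $M\ge100N$.

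The graph $\mathbf G_2$ is the unweighted path on $n$ nodes and never changes. The graph $\mathbf G_1$ is bipartite, with adjacency matrix

$$\begin{bmatrix}\mathbf 0&\mathbf S\\ \mathbf S'&\mathbf 0\end{bmatrix}$$

padded by isolated nodes. The matrix $\mathbf S$ has indices $1,\dots,M$, then $\bar1,\dots,\bar N$, and finally $v_1,v_2$. We always change $\mathbf S$ symmetrically. This takes two steps for an off-diagonal pair of entries and one step for a diagonal entry.

The construction has a set $\Pi$ of $f$ index pairs and a target index $o$. We use two variants.

- **Bridge variant.** Here $f=ab$ for integers $a\ge20$ and $b\ge1$, where $b$ divides $N$ and $f\le N/20$. The pairs are $\{k,\bar k\}$ for $k\le f$, and $o=\bar N$.
- **Clique variant**, used only in Theorem 3.3. The pairs are $\{k,k'\}$ for $k\le k'\le N$, and $o$ equals the queried node $i$.

In Algorithm 1, every real number drawn is independent and uniform in $(0,\eta)$. We take $\eta$ so small that $c\|\mathbf A_1\|_2\|\mathbf A_2\|_2\le1/2$ at all times.

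**Algorithm 1** *HardSequence*

1. Draw an $M\times N$ matrix $\mathbf X$ and a symmetric $N\times N$ matrix $\mathbf J$. Put $\mathbf H=\mathbf X\mathbf X'$, and start from $\mathbf S=\mathbf H\oplus\mathbf J\oplus\mathbf 0$.
2. Repeat the following *round* $R$ times, for any $R\ge1$.
   - Draw $\theta\in(0,\eta)^f$. Let $\mathbf T$ be the symmetric matrix that carries $\theta$ on $\Pi$ and is zero elsewhere. Change $\mathbf S$ to $\mathbf D\oplus\mathbf 0$, where $\mathbf D=(\mathbf H\oplus\mathbf J)+\mathbf T$.
   - Perform $f$ *queries*. In each, choose $i\le M$ uniformly and draw $\mathbf x=(x_1,x_2,y)$. In five steps, set $\mathbf S(i,v_1)=x_1$, $\mathbf S(o,v_2)=x_2$ and $\mathbf S(v_2,v_2)=y$. The output after these steps is the *answer*. In five more steps, reset these entries to zero.

A round has at most $12f$ steps. In both variants $\mathbf D$ has rank at most $3N$, and $\mathbf A_1$ always has rank at most $2(3N+4)\le r$.

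The path $\mathbf G_2$ has rank about $n$, which is allowed when $r=n$. For every $r<n$, we use instead the path on $r$ nodes, padded by isolated nodes. Thus in all cases $\mathbf G_2$ is a fixed path on $r$ nodes together with $n-r$ isolated nodes, and its rank is at most $r$.

### 3.2 Proofs and Analysis

Fix one query in one run. Let $\mathbb B$ be the algebraic closure of the field generated by $\mathbb B_0$ and all reals drawn before the query, except for $\mathbf X$, $\mathbf J$ and the current $\theta$. With probability 1, the numbers drawn for $\mathbf X,\mathbf J,\theta,\mathbf x$ are algebraically independent over $\mathbb B$. We assume this from now on.

At the start of the round, every cell holds an element of $\mathbb L=\overline{\mathbb B(\mathbf X,\mathbf J)}$. Take eigen-decompositions over $\mathbb L\cap\mathbb R$,

$$\mathbf H=\mathbf V\mathbf\Lambda\mathbf V',\qquad \mathbf J=\mathbf U\,\mathrm{diag}(\mu_1,\dots,\mu_N)\,\mathbf U'.$$

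Here $\mathbf V$ is $M\times N$. We take $\mathbf V,\mathbf\Lambda$ algebraic over $\mathbb B(\mathbf X)$, and $\mathbf U,\mu$ algebraic over $\mathbb B(\mathbf J)$. Let $\mathbf u_i$ be row $i$ of $\mathbf V$, and let $\mathbf Q$ consist of the first $N$ rows.

Let $W$ list the contents, at the start of the round, of all cells read in the round before the query. Define

$$\mathbb W=\overline{\mathbb B(\mathbf J,\mathbf\Lambda,\mathbf Q,W)}\subseteq\mathbb L,\qquad \mathbb E=\overline{\mathbb W(\theta)}.$$

By induction on the steps, every number read or written in the round before the query lies in $\mathbb E$.

Now consider the first five steps of the query.

- The *cold* numbers $\alpha$ are the contents of the cells whose first access in the round is a read in these steps. They lie in $\mathbb L$.
- The *warm* numbers $\beta$ are the contents, at the start of the query, of the cells that were accessed earlier in the round and are read in these steps. They lie in $\mathbb E$.

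The query makes at least $|\alpha|+|\beta|$ probes. Any other number that it reads was written during the query. Hence its answer is algebraic over $\mathbb K(\mathbf x)$, where $\mathbb K=\overline{\mathbb B(\alpha,\beta)}$.

Although a kernel value is a single number, a correct answer forces $\mathbb K$ to contain the weights of walks of every length.

**Lemma 3.1.** *(What a Query Reveals.) If the answer to Problem 1 or Problem 2 is correct, then $F_m=\mathbf e_i'\mathbf D^m\mathbf e_o$ lies in $\mathbb K$ for all $m\ge0$.*

*Proof.* Write $g_{uv}(z)=\mathbf e_u'(z\mathbf I-\mathbf D)^{-1}\mathbf e_v$. Since $g_{io}=\sum_mF_mz^{-m-1}$, it suffices to prove that $g_{io}\in\mathbb K(z)$.

Consider Problem 1. The path has the distinct eigenvalues $\nu_s=2\cos(\pi s/(r+1))$ for $1\le s\le r$. Let $w_s$ be the squared inner product of $\mathbf 1$ with the corresponding unit eigenvector. It is algebraic, and it is nonzero exactly when $s$ is odd. For the at least $r/2-1$ indices with $w_s\nu_s\ne0$, put $z_s=1/(c\nu_s)\in\mathbb B$. Up to an additive constant, the kernel equals

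$$\frac2{n^4}\sum_sw_sz_s\,\mathbf 1'(z_s\mathbf I-\mathbf S)^{-1}\mathbf 1 .$$

This is a rational function of $\mathbf x$ over $\overline{\mathbb L(\theta)}$. By (F2), it is a rational function over $\mathbb K$.

A walk that uses each of $x_1$ and $x_2$ exactly once must run between $v_1$ and $v_2$. Therefore

$$\frac{\partial^2\,\mathrm{Ker}}{\partial x_1\partial x_2}\bigg|_{x_1=x_2=0}=\frac4{n^4}\sum_s\frac{w_s\,g_{io}(z_s)}{z_s-y}.\tag{3.1}$$

This function lies in $\mathbb K(y)$, so its residues show that every $g_{io}(z_s)$ lies in $\mathbb K$. The minimal polynomial of $\mathbf D$ has degree at most $3N+1$, which bounds the degree of $g_{io}$. Since $r/2-1\ge6N+3$, (F3) gives $g_{io}\in\mathbb K(z)$.

Consider Problem 2. Every eigenvalue of $\mathbf S$ is an eigenvalue of $\mathbf A_1$. By (F2), $\det(z\mathbf I-\mathbf S)$ is therefore a polynomial in $z$ and $\mathbf x$ over $\mathbb K$. At $y=0$, a Schur complement shows that it equals

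$$\det(z\mathbf I-\mathbf D)\,\big[(z-x_1^2g_{ii})(z-x_2^2g_{oo})-x_1^2x_2^2g_{io}^2\big].$$

Comparing coefficients gives $g_{ii},g_{oo},g_{io}^2\in\mathbb K(z)$. Then (F2) gives $g_{io}\in\mathbb K(z)$. ∎

Call a node $i$ *good* if $\mathrm{td}(\mathbf u_i\mid\mathbb W)\ge N/2$. A good node satisfies $i>N$. Call a query *successful* if its node is good and its answer is correct.

**Lemma 3.2.** *(Many Queries Succeed.) Either the expected total number of probes is at least $RMN/120$, or the expected number of successful queries is at least $Rf/3$.*

*Proof.* Suppose first that $|W|\le MN/20$. We have $\mathbf X=\mathbf V\mathbf\Lambda^{1/2}\mathbf O$ for an orthogonal matrix $\mathbf O$, and the orthogonal group has dimension $\binom N2$. Since $\mathrm{td}(\mathbf X\mid\mathbb B(\mathbf J))=MN$,

$$\sum_{i\le M}\mathrm{td}(\mathbf u_i\mid\mathbb W)\ge\mathrm{td}(\mathbf V\mid\mathbb W)\ge MN-\tbinom N2-N-N^2-|W|\ge0.93MN .$$

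Each term is at most $N$, so at most $0.14M<M/6$ nodes fail to be good. The good nodes are determined before $i$ is chosen.

Now suppose that the first alternative fails. By Markov's inequality, the expected number of rounds with more than $MN/20$ probes is at most $R/6$. So, in expectation, at most $Rf/6+Rf/6$ queries have a node that is not good. At most $Rf/3$ queries have a wrong answer in expectation. ∎

The cold numbers do not depend on $\theta$, and the warm numbers depend on the old graph only through $\mathbb W$. We exploit this by varying the two sides separately.

For integers $a,b\ge1$, take copies $\mathbb L^{(1)},\dots,\mathbb L^{(b)}$ of $\mathbb L$ and $\mathbb E^{(1)},\dots,\mathbb E^{(a)}$ of $\mathbb E$. Each is isomorphic to its original by a map that fixes $\mathbb W$. We choose them inside $\mathbb C$ and jointly algebraically independent over $\mathbb W$, which is possible because the fields are countable. Superscripts denote images in the copies. The copies serve only the analysis, and the tracker is never run on them.

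Each $F_m$ is a polynomial in $\theta$ over $\mathbb L$. Let $F_m^{(j,l)}$ be obtained by moving its coefficients to $\mathbb L^{(j)}$ and evaluating at $\theta^{(l)}$.

**Lemma 3.3.** *(Grid of Copies.)*

*(i) If the answer is correct, then the set of all $F_m^{(j,l)}$ has transcendence degree at most $b|\alpha|+a|\beta|$ over $\mathbb B$.*

*(ii) Let $d\le b$, and let $\phi$ be a vector over $\mathbb L$ with $d$ entries that are linearly independent over $\mathbb W$. Then the vectors $\phi^{(1)},\dots,\phi^{(d)}$ are linearly independent.*

*Proof.* (i) The fields $\mathbb L$ and $\mathbb E$ are algebraically independent over $\mathbb W$, because $\theta$ is algebraically independent over $\mathbb L$. By (F1), the two copy maps extend to an isomorphism $\mathbb L\mathbb E\to\mathbb L^{(j)}\mathbb E^{(l)}$. By Lemma 3.1, $F_m$ is algebraic over $\mathbb B(\alpha,\beta)$. Its image $F_m^{(j,l)}$ is thus algebraic over $\mathbb B(\alpha^{(j)},\beta^{(l)})$. All the $\alpha^{(j)}$ and $\beta^{(l)}$ together consist of $b|\alpha|+a|\beta|$ numbers.

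(ii) Restrict $\phi$ to the $d$ independent entries, and let $j\le d$. Some nonzero linear form over $\mathbb W\mathbb L^{(1)}\cdots\mathbb L^{(j-1)}$ vanishes on $\phi^{(1)},\dots,\phi^{(j-1)}$. By (F1), it does not vanish on $\phi^{(j)}$. ∎

The next lemma is the core of the proof. It shows that the $ab$ points of the grid contribute $\Omega(N)$ independent numbers each on average.

**Lemma 3.4.** *(Cold–Warm Trade-off.) In the bridge variant, every successful query satisfies*

$$b|\alpha|+a|\beta|\ge Nab/3.\tag{3.2}$$

*Proof.* Split $\{1,\dots,f\}$ into groups $\Gamma_1,\dots,\Gamma_a$ of size $b$.

The vector $\mathbf e_N$ is cyclic for $\mathbf J$. Indeed, the determinant of its Krylov matrix is a polynomial in $\mathbf J$ that is nonzero for a path ending at node $N$. Hence the $\mu_s$ are distinct and every $\mathbf U(N,s)$ is nonzero. Moreover, $\det(\mathbf J-\lambda\mathbf I)\ne0$ for every $\lambda\in\overline{\mathbb B(\mathbf X)}$. So no $\mu_s$ is zero or an eigenvalue of $\mathbf H$.

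For $s\le N$ and $k\le f$, define

$$P_{sk}=\mathbf U(k,s)\mathbf U(N,s),\qquad \phi_{sk}=\mathbf e_i'(\mu_s\mathbf I-\mathbf H)^{-1}\mathbf e_k .$$

Since $i\ne k$, we have

$$\phi_{sk}=\mathbf u_i\,\xi_{sk},\qquad \xi_{sk}=\mu_s^{-1}\mathbf\Lambda(\mu_s\mathbf I-\mathbf\Lambda)^{-1}\mathbf u_k'\in\mathbb W^N.\tag{3.3}$$

*Step 1: pass to residues.* No walk joins $i$ to $o$ without using a bridge. So the $F_m^{(j,l)}$ are polynomials in $\theta^{(1)},\dots,\theta^{(a)}$ with no constant term. Their coefficients lie in the compositum of the $\mathbb L^{(j)}$, over which these variables are algebraically independent.

Replacing the polynomials by their linear parts cannot increase their transcendence degree over $\mathbb B$. Indeed, if a nonzero polynomial $\Phi$ vanishes on some of them, then the lowest homogeneous part of $\Phi$ vanishes on their linear parts.

Next, replace each $\theta^{(l)}$ by the indicator vector of $\Gamma_l$. This is a ring homomorphism that fixes $\mathbb B$, so it cannot increase the transcendence degree either. By the resolvent identity, the resulting numbers are the coefficients at infinity of the functions

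$$\sum_{k\in\Gamma_l}\mathbf e_i'(z\mathbf I-\mathbf H^{(j)})^{-1}\mathbf e_k\;\cdot\;\mathbf e_k'(z\mathbf I-\mathbf J)^{-1}\mathbf e_N .$$

The residue of this function at $\mu_s$ is

$$\rho_{jls}=\sum_{k\in\Gamma_l}\phi_{sk}^{(j)}P_{sk}.\tag{3.4}$$

Lemma 3.3(i) and (F3) now give

$$\mathrm{td}(\rho\mid\mathbb B)\le b|\alpha|+a|\beta|.\tag{3.5}$$

*Step 2: the forms (3.4), as linear forms in $P$, have rank at least $Nf/2$.* Fix a group $\Gamma_l$ and a set $\Sigma$ of $N/b$ indices $s$. We claim that the $N$ vectors $\xi_{sk}$ with $s\in\Sigma$ and $k\in\Gamma_l$ form a basis.

Multiply them by the invertible matrix $\prod_{s\in\Sigma}(\mu_s\mathbf I-\mathbf\Lambda)$. By Lagrange interpolation, the results have the same span as the vectors $\mathbf\Lambda^m\mathbf u_k'$ with $1\le m\le N/b$ and $k\in\Gamma_l$. The matrix $\mathbf V$ maps these to the vectors $\mathbf H^m\mathbf e_k$.

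Independence of the latter is the nonvanishing of a minor that is an integer polynomial in $\mathbf X$. So one example suffices. Partition the first $N$ nodes into $b$ paths of $N/b$ nodes, starting at the nodes of $\Gamma_l$. Let $\mathbf H$ be $3\mathbf I$ plus their adjacency matrix on these nodes, and zero elsewhere. This matrix is positive semidefinite of rank $N$. Each path block is invertible and has its starting node as a cyclic vector. The claim follows.

Let $d_{sl}\le b$ be the dimension of the $\mathbb W$-span of $\{\phi_{sk}:k\in\Gamma_l\}$. By the claim and (3.3), the numbers $\phi_{sk}$ with $s\in\Sigma$ and $k\in\Gamma_l$ have the same $\mathbb W$-span as the entries of $\mathbf u_i$. Since $i$ is good, $\sum_{s\in\Sigma}d_{sl}\ge N/2$. Summing over $b$ disjoint sets $\Sigma$ and over the $a$ groups gives

$$\sum_{s,l}d_{sl}\ge Nf/2 .$$

By Lemma 3.3(ii), the $b$ forms (3.4) with given $s$ and $l$ have rank at least $d_{sl}$. Different pairs $(s,l)$ involve disjoint sets of variables, so the ranks add.

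*Step 3: $P$ is almost algebraically independent of the coefficients.* The matrix $\mathbf J$ has transcendence degree $\binom{N+1}2$ over $\mathbb B$. The numbers $P$ and row $N$ of $\mathbf U$ determine the first $f$ rows of $\mathbf U$. The other rows form an orthonormal basis of the orthogonal complement, so they add at most $\binom{N-f}2$ to the transcendence degree. Thus

$$\mathrm{td}(P\mid\mathbb B(\mu))\ge\tbinom{N+1}2-2N-\tbinom{N-f}2\ge Nf-f^2-N .$$

Adjoining $\mathbf\Lambda$ and $\mathbf Q$ does not change this quantity, since $\mathbf X$ and $\mathbf J$ are algebraically independent. By (3.3), all coefficients in (3.4) lie in

$$\mathbb F=\mathbb B(\mu,\mathbf\Lambda,\mathbf Q,\mathbf u_i^{(1)},\dots,\mathbf u_i^{(b)}).$$

The copies of $\mathbf u_i$ consist of $bN$ numbers, so $\mathrm{td}(P\mid\mathbb F)\ge Nf-f^2-(b+1)N$.

By Step 2, $P$ is determined over $\mathbb F$ by $\rho$ and at most $Nf/2$ of its own coordinates. Hence

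$$\mathrm{td}(\rho\mid\mathbb B)\ge\mathrm{td}(\rho\mid\mathbb F)\ge\frac{Nf}2-f^2-(b+1)N\ge Nf\Big(\frac12-\frac1{20}-\frac1{10}\Big).$$

The last inequality uses $f\le N/20$ and $a\ge20$. Together with (3.5), this proves (3.2). ∎

The three theorems below apply to both Problem 1 and Problem 2, for all sufficiently large $r\le n$. They hold on arbitrarily long sequences in which $\mathbf G_1$ is undirected and bipartite, and $\mathbf G_2$ is a fixed path with isolated nodes added. In the bridge variant, we let $N$ be the largest multiple of $b$ that is at most $r/400$.

**Theorem 3.1.** *(Lower Bound for All Trackers.) Every tracker has amortized cost $\Omega(r\min\{\sqrt r,n^{1/3}\})$. In particular, the cost is $\Omega(n^{4/3})$ when the rank is unrestricted.*

*Proof.* Use the bridge variant with $a=b=\lfloor\min\{\sqrt r,n^{1/3}\}/200\rfloor$. For large $r$, we have $a\ge20$, $N\ge r/800$ and $f\le N/20$.

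By Lemma 3.4, a successful query makes at least $Na/3$ probes. There are at most $12Rf$ steps, so Lemma 3.2 gives amortized cost $\Omega(\min\{MN/a^2,\,Na\})$. Since $a^3\le M$, this is $\Omega(ra)$. ∎

The singular values of a symmetric matrix are the absolute values of its eigenvalues. So the bound also covers any exact solution of the EVD Tracking and SVD Tracking problems of [15], even one that never reports an eigenvector or a singular vector.

**Theorem 3.2.** *(Lower Bound for Lazy Trackers.) For fixed $C$, every lazy tracker has amortized cost $\Omega(r\min\{r,\sqrt n\})$. In particular, the cost is $\Omega(n^{3/2})$ when the rank is unrestricted.*

*Proof.* Use the bridge variant with $a=\lceil24000C\rceil$ and $b=\lfloor\min\{r,\sqrt n\}/(16000a)\rfloor$. Then $f\le r/16000\le N/20$.

In the first alternative of Lemma 3.2, the amortized cost is $\Omega(MN/f)=\Omega(r\sqrt n)$.

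In the second alternative, note that at most $0.12Rf$ steps are neither light nor rebuilds. So in expectation at least $Rf/5$ successful queries contain no such step. If one of these queries contains a rebuild, it makes at least $nr/C$ probes. Otherwise $|\alpha|\le5Cr\le aN/6$, and (3.2) gives $|\beta|\ge Nb/6$. Either way, the query makes $\Omega(r\min\{r,\sqrt n\})$ probes. ∎

At small rank, the tracker need not be lazy.

**Theorem 3.3.** *(Lower Bound at Small Rank.) If $r\le n^{1/3}$, every tracker has amortized cost $\Omega(r^2)$.*

*Proof.* Use the clique variant with $N=\lfloor r/400\rfloor$, so that $f\le N^2$. Consider a successful query. Since $i>N$,

$$F_3=\mathbf e_i'\mathbf H^3\mathbf e_i+\sum_{k,k'\le N}\mathbf T(k,k')h_kh_{k'},\qquad\mathbf h=\mathbf Q\mathbf\Lambda\mathbf u_i' .$$

The matrix $\mathbf Q\mathbf\Lambda$ is invertible over $\mathbb W$, because the first $N$ rows of $\mathbf X$ are linearly independent. So $\mathbf h$ has at least $N/2$ entries that are algebraically independent over $\mathbb W$. Their products give $d\ge N^2/8$ coefficients of $\theta$ in $F_3$ that are linearly independent over $\mathbb W$.

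Apply Lemma 3.3 with $a=b=d$. By (ii), for each $l$, the numbers $F_3^{(j,l)}$ are affine forms in $\theta^{(l)}$ whose linear parts have rank $d$. All $d^2$ numbers are therefore algebraically independent. By (i), $|\alpha|+|\beta|\ge d$.

Lemma 3.2 now gives amortized cost $\Omega(\min\{M/N,N^2\})$, which is $\Omega(r^2)$. ∎

## 4 Upper Bounds for Undirected and Directed Graphs

We now match Theorems 3.2 and 3.3. The algorithms combine known tools: two-sided sketches [7], delayed updates [18] and the Frobenius normal form [12, 2].

### 4.1 The Proposed Algorithm

We describe the data for one graph, under entry updates $\mathbf A\leftarrow\mathbf A+\delta\mathbf e_i\mathbf e_j'$. An undirected edge update is two entry updates.

For a factorization $\mathbf A=\mathbf X\mathbf Y'$, call $(\mathbf q'\mathbf X,\ \mathbf Y'\mathbf X,\ \mathbf Y'\mathbf p)$ its *core*. We have

$$\mathbf q'\mathbf A^m\mathbf p=(\mathbf q'\mathbf X)(\mathbf Y'\mathbf X)^{m-1}(\mathbf Y'\mathbf p)\qquad(m\ge1),$$

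and $\mathbf Y'\mathbf X$ has the same nonzero eigenvalues as $\mathbf A$. The two cores therefore determine the spectra. They also determine the kernel, by summing a geometric series as in [11]. Both algorithms recover both cores in every step.

**Algorithm 2** *SketchTrack*, for $r\le\sqrt n$

1. Draw Gaussian $n\times r$ matrices $\mathbf\Omega,\mathbf\Psi$. Store $\mathbf Z=\mathbf A\mathbf\Omega$ and $\mathbf Y=\mathbf A'\mathbf\Psi$.
2. Store a header consisting of $\mathbf N=\mathbf\Psi'\mathbf A\mathbf\Omega$, $\mathbf Y'\mathbf Z$, $\mathbf q'\mathbf Z$ and $\mathbf Y'\mathbf p$.
3. On an update, read the header and rows $i,j$ of $\mathbf Z,\mathbf Y,\mathbf\Omega,\mathbf\Psi$. Change row $i$ of $\mathbf Z$, row $j$ of $\mathbf Y$, and the header.
4. Return the core $(\mathbf q'\mathbf Z\mathbf N^+,\ \mathbf Y'\mathbf Z\mathbf N^+,\ \mathbf Y'\mathbf p)$, where $\mathbf N^+$ is the pseudoinverse.

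**Algorithm 3** *BufferTrack*, for $r>\sqrt n$

1. Initially, and after every $\lceil\sqrt n\rceil$ steps, rebuild. Store $n\times r$ factors with $\mathbf A=\mathbf X\mathbf Y'$ such that $\mathbf Y'\mathbf X$ is in Frobenius normal form. Store their core, and empty the buffer.
2. On an update, append $(i,j,\delta)$ to the buffer.
3. Read the stored core and the buffer. For each buffered update, read row $i$ of $\mathbf Y$ and row $j$ of $\mathbf X$.
4. Return the core obtained by appending the columns $\delta\mathbf e_i$ to $\mathbf X$ and $\mathbf e_j$ to $\mathbf Y$, for all buffered updates.

### 4.2 Proofs and Analysis

**Theorem 4.1.** *(Probe Complexity.) For directed or undirected graphs of rank at most $r$, a lazy tracker solves Problems 1 and 2 with probability 1. It has amortized cost $O(r\min\{r,\sqrt n\})$ and uses $O(nr)$ cells.*

*Proof.* For Algorithm 2, take a full-rank factorization $\mathbf A=\mathbf L\mathbf R$. Almost surely, $\mathbf\Psi'\mathbf L$ has full column rank and $\mathbf R\mathbf\Omega$ has full row rank. Then $\mathbf N^+=(\mathbf R\mathbf\Omega)^+(\mathbf\Psi'\mathbf L)^+$, so $\mathbf A=(\mathbf Z\mathbf N^+)\mathbf Y'$. The returned core is therefore correct.

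An update changes only the terms $v=i,j$ of $\mathbf Y'\mathbf Z=\sum_v\mathbf Y(v,:)'\mathbf Z(v,:)$. So the $O(r^2)$ cells read suffice to update the header. All but $O(r)$ of them belong to the headers, which are accessed in every step. Hence every step is light.

For Algorithm 3, a change of basis in the factors conjugates $\mathbf Y'\mathbf X$, so the normal form can be attained. That form is described by $r$ coefficients, so the stored core occupies $O(r)$ cells. The additional entries of the extended core are determined by the rows read, the buffer and the constants.

A step between rebuilds thus makes $O(r\sqrt n)$ probes, of which $O(r)$ go to cells not accessed in the preceding step. A rebuild reads the old factors and the buffer, which takes $\Theta(nr)$ probes. This adds $O(r\sqrt n)$ to the amortized cost. ∎

Theorem 4.1 counts probes only. Algorithm 2 also runs in time polynomial in $r$ per step, independently of $n$. We make no running-time claim for Algorithm 3.

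The next statement shows that, in this model, Theorem 3.1 does not follow from the hardness of matrix inversion.

**Proposition 4.1.** *(The Determinant Is Easier.) The determinant of an $n\times n$ matrix that stays nonsingular can be tracked under entry updates with $O(n\log n)$ amortized probes. Any row or column of its inverse can be read with $O(n\log n)$ probes.*

*Proof.* By the Sherman–Morrison formula, an update adds to the inverse a rank-one matrix. Its two factors are determined by $\delta$ and by one row and one column of the current inverse. The same data give the ratio of the new determinant to the old one.

Store the two factors. Whenever a dyadic interval of $2^h$ steps ends, read its factors with $O(2^hn)$ probes and write the sum of its rank-one matrices. Restart every $n$ steps, with $O(n^2)$ probes. The current inverse is then a sum of $O(\log n)$ stored matrices. Each of the $O(\log n)$ dyadic levels costs $O(n)$ amortized probes. ∎

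## 5 Related Work

Earlier work falls into three groups.

**Graph Kernel.** Vishwanathan et al. [19] reduce the random walk kernel to structured linear systems. Kang, Tong and Sun [11] evaluate it from low-rank factors, and Li et al. [15] make those factors dynamic. Sampling methods estimate the kernel quickly on sparse or bounded-degree graphs [6, 10]. They are approximate, so our lower bounds do not apply to them.

**Dynamic Algebraic Algorithms.** The closest lower bounds are those of Frandsen, Hansen and Miltersen [8] and of Frandsen and Sankowski [9]. The former prove $\Omega(n)$ for the determinant and the inverse. The latter study normal forms and the characteristic polynomial. For symmetric matrices, they prove $\Omega(n)$ under entry updates and $\Omega(n^2)$ under arbitrary rank-one updates. Theorem 3.1 raises the entry-update bound to $\Omega(n^{4/3})$ over the reals. Van den Brand, Nanongkai and Saranurak [3] obtain superlinear time bounds for the inverse, but under conjectures.

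Karczmarz and Sankowski [12] use the Frobenius form to access matrix powers after a batch of updates. Van den Brand, Karczmarz and Patel [2] maintain the characteristic polynomial of a cyclic matrix over a large finite field in $O(n^{1.58})$ operations per entry update. If the matrix multiplication exponent is 2, their exponent becomes $3/2$, the same as in Theorem 3.2.

**Lower Bound Techniques.** Transcendence degree has been used against preprocessing since the work of Motzkin and Belaga (see [5, Chapter 5]). Our order of operations follows Pătraşcu's multiphase problem [16], for which polynomial cell-probe bounds are known under restrictions on adaptivity [4, 13]. Lemma 3.3 is an algebraic form of the grid argument for simultaneous messages [1, 17]. The ingredients specific to this paper are Lemmas 3.1 and 3.4. They show that one kernel value exposes $\Theta(r)$ spectral residues, and that a constant fraction of these remain independent across the grid.

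## 6 Conclusion

We studied how far the update cost of *Cheetah* can be reduced when the kernel must be exact, for large $r\le n$.

1. **Problem Definitions.** We used an algebraic probe model with real weights and free preprocessing.
2. **Lower Bounds.** Tracking the kernel or the spectrum takes $\Omega(r\min\{\sqrt r,n^{1/3}\})$ amortized probes per edge update. This is $\Omega(n^{4/3})$ at unrestricted rank.
3. **Algorithm and Analysis.** The probe complexity is $\Theta(r^2)$ for $r\le n^{1/3}$. Among lazy trackers it is $\Theta(r\min\{r,\sqrt n\})$.

For general trackers at unrestricted rank, we leave a gap between $n^{4/3}$ and $n^{3/2}$. Inequality (3.2) indicates what an improved upper bound would require: on the hard sequence, typical queries would have to read far more than $n$ cold cells.

## References

[1] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam. Communication complexity of simultaneous messages. *SIAM Journal on Computing*, 33(1), 2003.

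[2] J. van den Brand, A. Karczmarz, and A. Patel. Dynamic distances without matrix inverse. *arXiv:2610.28573*, 2026.

[3] J. van den Brand, D. Nanongkai, and T. Saranurak. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. In *FOCS*, 2019.

[4] J. Brody and K. G. Larsen. Adapt or die: Polynomial lower bounds for non-adaptive dynamic data structures. *Theory of Computing*, 11, 2015.

[5] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[6] K. Choromanski, I. Reid, A. Sehanobish, and A. Dubey. Optimal time complexity algorithms for computing general random walk graph kernels on sparse graphs. *arXiv:2410.10368*, 2024.

[7] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[8] G. S. Frandsen, J. P. Hansen, and P. B. Miltersen. Lower bounds for dynamic algebraic problems. *Information and Computation*, 171(2), 2001.

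[9] G. S. Frandsen and P. Sankowski. Dynamic normal forms and dynamic characteristic polynomial. *Theoretical Computer Science*, 412(16), 2011.

[10] A. Iamaletdinov, E. Sabitov, and K. Sorokin. Monte Carlo random walk kernel. *arXiv:2610.40956*, 2026.

[11] U. Kang, H. Tong, and J. Sun. Fast random walk graph kernel. In *SDM*, 2012.

[12] A. Karczmarz and P. Sankowski. Sensitivity and dynamic distance oracles via generic matrices and Frobenius form. In *FOCS*, 2023.

[13] Y. K. Ko and O. Weinstein. An adaptive step toward the multiphase conjecture. In *FOCS*, 2020.

[14] S. Lang. *Algebra*, revised 3rd edition. Springer, 2002.

[15] L. Li, H. Tong, Y. Xiao, and W. Fan. Cheetah: Fast graph kernel tracking on dynamic graphs. In *SDM*, 2015.

[16] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. In *STOC*, 2010.

[17] P. Pudlák, V. Rödl, and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM Journal on Computing*, 26(3), 1997.

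[18] P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. In *FOCS*, 2004.

[19] S. V. N. Vishwanathan, N. N. Schraudolph, R. Kondor, and K. M. Borgwardt. Graph kernels. *Journal of Machine Learning Research*, 11, 2010.
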